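# Instance-optimal estimation of the coefficients of a Gibbs distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer-valued Hamiltonian gives rise to the distributions $\mu_\beta(k)=c_ke^{\beta k}/Z(\beta)$ on $\{0,\dots,n\}$. Harris and Kolmogorov showed how to estimate the coefficients $c_k$ from a sampling oracle for $\mu_\beta$, at a cost that is optimal in the worst case up to logarithmic factors.

We determine the complexity of this task instance by instance. For a target set $\mathcal A$ we define a quantity $\Phi(\mathcal A)$, the sum of a coupon collector term and a squared length. One algorithm estimates the coefficients in $\mathcal A$ to relative error $\varepsilon$ with $O(\Phi(\mathcal A)/\varepsilon^2)$ samples, plus a search cost independent of $\varepsilon$. Conversely, $\Omega(\Phi(\mathcal A)/\varepsilon^2)$ samples are needed in a small neighborhood of every instance. The saving over earlier bounds can be polynomial.

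We deduce the worst-case complexity up to a universal constant, simultaneously in all parameters. We do the same for the stronger version of the problem studied later, including real-valued Hamiltonians.

## 1 Introduction

A function $H$ on a finite set $\Omega$, called a Hamiltonian, determines a family of Gibbs distributions in which $x$ has probability proportional to $e^{\beta H(x)}$. Unless stated otherwise, $H$ takes values in $\mathcal H=\{0,\dots,n\}$. Writing $c_k=|H^{-1}(k)|$, the law of $H(x)$ is

$$\mu_\beta(k)=\frac{c_ke^{\beta k}}{Z(\beta)},\qquad Z(\beta)=\sum_{k\in\mathcal H}c_ke^{\beta k}.$$

An oracle returns an independent sample from $\mu_\beta$ for any requested $\beta\in[\beta_{\min},\beta_{\max}]$. The goal is to recover the coefficients, also called the density of states, up to a common scale. We allow the $c_k$ to be arbitrary non-negative reals.

We use the formulation of Harris and Kolmogorov [6]. A number $x$ is an *$\varepsilon$-estimate* of $y$ if $|\log x-\log y|\le\varepsilon$. A non-negative vector $\hat c$ is an *$(\varepsilon,\mathcal A)$-estimate* of $c$ if it is positive on $\mathcal A$, and $\hat c_k/\hat c_\ell$ is an $\varepsilon$-estimate of $c_k/c_\ell$ whenever $\hat c_k,\hat c_\ell>0$. For a set $\mathcal K\subseteq\mathcal H$ and a threshold $\mu_*\in(0,1)$, let

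$$\Delta(k)=\max_{\beta\in[\beta_{\min},\beta_{\max}]}\mu_\beta(k),\qquad \mathcal K^*=\{k\in\mathcal K:\Delta(k)\ge\mu_*\}.$$

Problem $P_{\rm coef}^{\mu_*,\mathcal K}$ asks for an $(\varepsilon,\mathcal K^*)$-estimate of $c$.

The *cost* of an algorithm is its expected number of oracle calls. Algorithms must succeed with probability at least $1-\gamma$. Throughout, $\varepsilon\le1/3$, $\gamma\le1/32$, $n\ge2$ and $|\mathcal K|\ge2$. We let $q\ge2$ be any upper bound on the log-ratio $\log\frac{Z(\beta_{\max})}{Z(\beta_{\min})}$. Our algorithms are not given $q$. Logarithms are natural, and implied constants are universal.

**Applications and related work.** The density of states determines the thermodynamic quantities of a physical system, and in practice it is often computed by the Wang–Landau method [16]. In combinatorics it counts the objects of each size, such as the matchings with $k$ edges.

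Put $h=1+\max\mathcal K-\min\mathcal K$, $m=|\mathcal K|$ and $r_0=\min\{\sqrt{q\log h},q,m\}$. The main theorem of [6] solves $P_{\rm coef}^{\mu_*,\mathcal K}$ for general coefficients at cost

$$O\left(\log n+\frac{r_0\log\frac m\gamma}{\varepsilon^2\mu_*}+\min\left\{\frac{q\log h\,\log\frac{r_0}\gamma}{\varepsilon^2},\ \frac{h^2\log h\,\log\frac{r_0}\gamma}{\varepsilon^2}+h\log q\right\}\right).\tag{1}$$

For $\mathcal K=\mathcal H$, the same paper proves the lower bound $\Omega\big(\min\{q+\sqrt q/\mu_*,\,n^2+n/\mu_*\}\,\varepsilon^{-2}\log\frac1\gamma\big)$. Its successor [7] treats a stronger problem $P_{\rm count}$ and allows real-valued Hamiltonians. There too, the upper and lower bounds differ by logarithmic factors. Both papers measure cost by worst-case parameters.

The single ratio $Z(\beta_{\max})/Z(\beta_{\min})$ has received more attention [15, 9, 13, 7, 8]. For real-valued Hamiltonians, Guo, Liu, Yang, Yin and Zhang [5] recently gave a non-adaptive algorithm of cost $O(q\log n/\varepsilon^2)$ and a lower bound of $\Omega(\min\{q\log n,q^2\}/\varepsilon^2)$. They do not consider the coefficients. For us, ratio estimation is only a subroutine.

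### 1.1 Our contribution

Two quantities govern the problem. The first measures the length of the range spanned by a set $\mathcal A$:

$$S(\mathcal A)=\sum_{k\in\mathcal H:\ \min\mathcal A\le k\le\max\mathcal A}\Delta(k).$$

This is a partial Shtarkov sum [14]. The second is defined when $c$ is positive on $\mathcal A$:

$$W_\gamma(\mathcal A)=\inf\left\{|\lambda|\ :\ \sum_{k\in\mathcal A}\exp\Big(-\int\mu_\beta(k)\,d\lambda(\beta)\Big)\le\gamma\right\}.$$

Here $\lambda$ ranges over finite measures on $[\beta_{\min},\beta_{\max}]$, and $|\lambda|$ is the total mass. This is a coupon collector problem. A player who knows $c$ makes a Poisson process of queries with intensity $\lambda$, and wants the expected number of unseen elements of $\mathcal A$ to be at most $\gamma$. We set

$$\Phi_\gamma(\mathcal A)=W_\gamma(\mathcal A)+S(\mathcal A)^2\log\tfrac1\gamma,\qquad \Phi_\gamma(\emptyset)=0.$$

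Call $c'$ a *neighbor* of $c$ if $c_k\le c'_k\le e^{3\varepsilon}c_k$ for all $k$. Passing to a neighbor changes each $\mu_\beta(k)$ by a factor of at most $e$, so it changes $\Phi_\gamma$ by at most a constant factor.

**Theorem 1.** *Let $\mathcal A\subseteq\mathcal H$ with $|\mathcal A|\ge2$, and let $c$ be any instance that is positive on $\mathcal A$.*

*(a) There is an algorithm which, knowing nothing else about $c$, computes an $(\varepsilon,\mathcal A)$-estimate at cost*
$$O\left(\frac{\Phi_\gamma(\mathcal A)}{\varepsilon^2}+(1+S(\mathcal A))\log q\right).$$

*(b) Any algorithm that computes an $(\varepsilon,\mathcal A)$-estimate on every neighbor of $c$ has cost $\Omega(\Phi_\gamma(\mathcal A)/\varepsilon^2)$ on some neighbor of $c$.*

Part (b) applies even to algorithms designed for the particular vector $c$. This local minimax statement is what we mean by instance optimality.

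For an example, take $c_k=\binom nk$, divide the middle coefficient by $\sqrt n$, and let $\beta$ range over $[-\log n,\log n]$. Then $q=\Theta(n\log n)$. We have $\Delta(k)=\Theta((1+\min\{k,n-k\})^{-1/2})$, except that the middle index has $\Delta(k)=\Theta(1/n)$. For constant $\gamma$, Proposition 7 below gives $\Phi_\gamma(\mathcal H)=O(n\log n)$. So all coefficients can be estimated at cost $O(n\log n/\varepsilon^2)$. The bounds of [6, 7] require a threshold $O(1/n)$ here, and are at least of order $n^{3/2}/\varepsilon^2$.

We next return to $P_{\rm coef}$, where the target set $\mathcal K^*$ is unknown. Define

$$L=\min\Big\{q,\sqrt{q\log(1+h^2/q)}\Big\},\qquad r=\min\{L,m\},\qquad s=\min\{L/\mu_*,m\},$$

$$T^*=\frac{L^2\log\frac1\gamma}{\varepsilon^2}+\frac{r\log\frac s\gamma}{\varepsilon^2\mu_*}+L\log q.\tag{2}$$

Note that $1\le L\le h$.

**Theorem 2.** *Let $\mathcal K^\circ=\{k\in\mathcal K:\Delta(k)\ge\mu_*/1000\}$. Problem $P_{\rm coef}^{\mu_*,\mathcal K}$ can be solved at cost*
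$$O\left(\frac{\Phi_\gamma(\mathcal K^\circ)}{\varepsilon^2}+\frac r{\mu_*}\log\frac s\gamma+L\log\frac q\gamma\right).$$
*This is $O(T^*)$ on every instance.*

**Theorem 3.** *Let $3\le h\le n+1$, $2\le m\le h$, $q\ge8$ and $\mu_*\le1/30$. There is a set $\mathcal K\subseteq\{0,\dots,h-1\}$ of size at most $m$ such that every algorithm for $P_{\rm coef}^{\mu_*,\mathcal K}$ has cost $\Omega(T^*)$ on some instance of log-ratio at most $q$. For $h=m=n+1$, we may take $\mathcal K=\mathcal H$.*

Thus the worst-case complexity is $\Theta(T^*)$. This bound does not involve $n$, and it never exceeds (1) by more than a constant factor. The table shows two regimes with $\mathcal K=\mathcal H$ and constant $\gamma$, omitting the factor $\varepsilon^{-2}$.

| | Lower bound of [6] | Upper bound (1) | True order |
|---|---|---|---|
| $q=n$ | $n+\frac{\sqrt n}{\mu_*}$ | $n\log^2n+\frac{\sqrt n\log^{3/2}n}{\mu_*}$ | $n\log n+\frac{\sqrt n\log^{3/2}n}{\mu_*}$ |
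| $q=n^2$ | $n^2+\frac n{\mu_*}$ | $n^2\log^2n+\frac{n\log n}{\mu_*}$ | $n^2+\frac{n\log n}{\mu_*}$ |

The method also closes the gaps left in [7] for general coefficients. Let $\pi=\mu_{\beta_{\min}}$. Problem $P_{\rm count}^{\delta,\varepsilon}$ asks for values $\hat\pi(k),u(k)$ such that $\hat\pi(k)=0$ if $c_k=0$, and otherwise

$$|\hat\pi(k)-\pi(k)|\le u(k)\le\varepsilon\pi(k)\big(1+\delta/\Delta(k)\big).$$

It is also posed in the *continuous setting*, where $\mathcal H$ is an unknown finite subset of $\{0\}\cup[1,n]$.

**Theorem 4.** *Evaluate $T^*$ with $\mu_*=\delta$. In the integer setting take $h=m=n+1$. In the continuous setting take $m=\infty$ and $L=\min\{q,\sqrt{q\log n}\}$. Then $P_{\rm count}^{\delta,\varepsilon}$ can be solved at cost $O(T^*)$. If $q\ge8$, $\delta\le1/30$ and $\varepsilon\le1/15$, it requires cost $\Omega(T^*)$ in the worst case.*

In the continuous setting with $q\ge\log n$, this upper bound is close to that of [7], and the main novelty there is the lower bound.

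Finally, the constant $1000$ in Theorem 2 can be removed in the limit of high accuracy.

**Corollary 5.** *There is an algorithm for $P_{\rm coef}^{\mu_*,\mathcal K}$ whose cost is $O(\Phi_\gamma(\mathcal K^*)/\varepsilon^2)+o(\varepsilon^{-2})$ as $\varepsilon\to0$, with the instance and all other parameters fixed.*

If $|\mathcal K^*|\ge2$ and no $\Delta(k)$ equals $\mu_*$, then for small $\varepsilon$ all neighbors have the same set $\mathcal K^*$. Theorem 1(b) then matches Corollary 5.

Our lower bounds concern general coefficients, and do not apply under a promise of log-concavity. Also, the additive term involving $\log q$ is shown to be necessary only in the worst case.

### 1.2 Algorithm overview

We start from the identity $c_k=e^{-\beta k}\mu_\beta(k)Z(\beta)$, as does [6]. This leaves three tasks.

**Choosing the values of $\beta$.** We cut the target range into blocks and give each block one value of $\beta$, at which all of its indices have probability $\Omega(\Delta(k))$. We call the result a *ladder*. It is built by a downward scan modeled on FindRepresentatives of [6]. The key new property is that a query at any $\beta$ is worth only $O(1)$ queries on the ladder, even when its benefit to all blocks is added up.

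**Estimating the partition function.** Consecutive distributions of a ladder overlap by a constant. So the ladder serves as its own cooling schedule, and the separate schedule constructions of [6, 7] are not needed.

**Estimating the probabilities.** The best split of samples among blocks depends on the unknown coefficients. A pilot run that found this split with high confidence could cost too much. We instead use a short pilot only to divide the failure probability among the indices. A second run samples until each index has met a quota. Correctness then holds for every outcome of the pilot, and the pilot needs to be good only on average.

### 1.3 Miscellaneous formulas and definitions

Everything in this subsection and in Sections 2 and 4–7 holds in both the integer and continuous settings, as does Theorem 1(b).

- For real $x$ put $Z_x(\beta)=e^{-\beta x}Z(\beta)$, so that $\mu_\beta(k)=c_k/Z_k(\beta)$. Since $Z_x(\alpha)/Z_x(\beta)=\mathbb E_{X\sim\mu_\beta}[e^{(\alpha-\beta)(X-x)}]$, we have
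$$\frac{Z_x(\alpha)}{Z_x(\beta)}\ge\begin{cases}\mu_\beta[x,\infty)&\text{if }\alpha\ge\beta,\\ \mu_\beta[0,x]&\text{if }\alpha\le\beta.\end{cases}\tag{3}$$
In particular, as observed in [6, 7],
$$\mu_\beta(k)\ge\Delta(k)\min\{\mu_\beta[0,k],\ \mu_\beta[k,\infty)\}.\tag{4}$$

- Both $Z(\beta)$ and $\mu_\beta[x,\infty)$ are non-decreasing in $\beta$.

- Both $S$ and $W_\gamma$ are monotone under inclusion. For non-empty sets, $W_\gamma\ge\log\frac1\gamma$. Scaling $\lambda$ by $j\ge1$ shows that $W_{\gamma^j}\le jW_\gamma$.

An algorithm has *weak cost* $T$ if there is an event $G$ of probability at least $1-\gamma$ on which it halts with a correct output, and $\mathbb E[\mathbf 1_G\cdot\#\text{samples}]\le T$. When subroutines are composed, their weak costs and failure probabilities add. By the next lemma, it suffices to bound weak costs. The lemma is the parallel simulation technique of Chen and Li [2], and Appendix A gives a proof.

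**Lemma 6.** *Suppose an algorithm has weak cost $O(T(\gamma))$ for each $\gamma$, where $T\ge1$ may depend on the instance and $T(\gamma^j)\le jT(\gamma)$ for all integers $j\ge1$. Then the same problem can be solved at cost $O(T(\gamma))$.*

All of our bounds satisfy this condition on $T$.

## 2 Main data structures and subroutines

This section gives specifications, and the proofs follow in later sections. Fix $\kappa=1/200$.

**Ladders.** Let $0\le a<b\le n$, with $a,b$ integers in the integer setting. A *ladder* of length $t$ for $[a,b]$ consists of points $b=x_0>x_1>\dots>x_t=a$, with $x_1,\dots,x_{t-1}\in\mathcal H$, and values $\beta_{\max}\ge\beta_1\ge\dots\ge\beta_t\ge\beta_{\min}$, such that:

- **(L1)** For all $i$ and all $\alpha\in[\beta_i,\beta_{\max}]$, we have $Z_{x_{i-1}}(\alpha)\ge\kappa Z_{x_{i-1}}(\beta_i)$.
- **(L2)** For all $i$, we have $\mu_{\beta_i}[0,x_i]\ge3/8$, unless $i=t$ and $\beta_t=\beta_{\min}$.
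- **(L3)** For $i<t$, we have $\mu_{\beta_i}[x_i,\infty)\ge3/8$ and $\mu_{\beta_i}[x_{i-1},\infty)\le1/16$.

Its *blocks* are $I_1=[x_1,x_0]$ and $I_i=[x_i,x_{i-1})$ for $i\ge2$. For $k\in I_i$ we write $p_k=\mu_{\beta_i}(k)$. We also define

$$M_i(\beta)=\max\{\mu_\beta(k)/\Delta(k):k\in I_i,\ c_k>0\},$$

with the maximum of the empty set taken to be zero.

**Proposition 7.** *Every ladder for $[a,b]$ has the following properties.*

*(a) $p_k\ge\kappa\Delta(k)$ for all $k\in[a,b]\cap\mathcal H$.*

*(b) $\frac5{16}(t-1)\le S([a,b])\le t/\kappa$.*

*(c) $\sum_iM_i(\beta)\le7$ for all $\beta\in[\beta_{\min},\beta_{\max}]$.*

*(d) $t=O(L)$. Here $h=b-a+1$ in the integer setting, and $L$ is as in Theorem 4 in the continuous setting.*

**FindLadder.** This procedure builds the data structure.

**Theorem 8.** *FindLadder$(a,b,\gamma)$ returns a ladder for $[a,b]$ at weak cost $O((1+S([a,b]))\log\frac q\gamma)$.*

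The remaining three subroutines take a ladder as an implicit input.

**EstimateRatios.** Let $Q_i=Z(\beta_i)/Z(\beta_1)$.

**Theorem 9.** *EstimateRatios$(\varepsilon,\gamma)$ uses $O(t^2\varepsilon^{-2}\log\frac1\gamma)$ samples. With probability at least $1-\gamma$, it returns $\varepsilon$-estimates $\hat Q_i$ of all the $Q_i$.*

**EstimateFrequencies.** This is the subroutine that adapts to the instance.

**Theorem 10.** *Let $c$ be positive on $\mathcal A\subseteq[a,b]$. EstimateFrequencies$(\mathcal A,\varepsilon,\gamma)$ returns $\varepsilon$-estimates $\hat p_k$ of $p_k$ for all $k\in\mathcal A$, at weak cost $O(W_\gamma(\mathcal A)/\varepsilon^2)$.*

**Histogram.** This draws equally many samples at each $\beta_i$ whose block meets a given set $\mathcal K\subseteq[a,b]$. For $k\in I_i$, it reports the empirical frequency $\hat p_k$ at $\beta_i$. Appendix B proves the following.

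**Lemma 11.** *Let $\eta,p_\circ\in(0,1]$. Histogram$(\mathcal K,\eta,p_\circ,\gamma)$ uses*
$$O\left(\frac{\min\{t,|\mathcal K|\}}{\eta^2p_\circ}\log\frac{\min\{t/p_\circ,|\mathcal K|\}}\gamma\right)$$
*samples. With probability at least $1-\gamma$, all $k\in\mathcal K$ satisfy $|\hat p_k-p_k|\le\eta(p_k+p_\circ)$.*

## 3 Solving $P_{\rm coef}$

We first handle a known target set.

> **Algorithm 1:** Computing an $(\varepsilon,\mathcal A)$-estimate.
> 1. Call FindLadder$(\min\mathcal A,\max\mathcal A,\gamma/3)$.
> 2. Set $\hat Q\leftarrow$ EstimateRatios$(\varepsilon/4,\gamma/3)$.
> 3. Set $\hat p\leftarrow$ EstimateFrequencies$(\mathcal A,\varepsilon/4,\gamma/3)$.
> 4. Return $\hat c_k=e^{-\beta_ik}\hat p_k\hat Q_i$ for $k\in\mathcal A\cap I_i$, and $\hat c_k=0$ for $k\notin\mathcal A$.

*Proof of Theorem 1(a).* If the three calls succeed, then $\hat c_k$ is an $\varepsilon/2$-estimate of $c_k/Z(\beta_1)$ for each $k\in\mathcal A$. So the output is correct.

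Write $S=S(\mathcal A)$. Proposition 7(b) gives $t=O(1+S)$, and hence the weak cost is

$$O\left((1+S)\log\frac q\gamma+\frac{(1+S)^2\log\frac1\gamma+W_{\gamma/3}(\mathcal A)}{\varepsilon^2}\right).$$

Now use $\log\frac1\gamma\le W_\gamma$ and $W_{\gamma/3}\le2W_\gamma$, and apply Lemma 6. ∎

For $P_{\rm coef}$, we select a target set with a histogram of constant accuracy.

> **Algorithm 2:** Solving $P_{\rm coef}^{\mu_*,\mathcal K}$.
> 1. Call FindLadder$(\min\mathcal K,\max\mathcal K,\gamma/3)$.
> 2. Set $p_\circ=\kappa\mu_*$ and $\hat p\leftarrow$ Histogram$(\mathcal K,1/4,p_\circ,\gamma/3)$.
> 3. Set $\mathcal A=\{k\in\mathcal K:\hat p_k\ge p_\circ/2\}$.
> 4. If $|\mathcal A|\le1$, return the indicator vector of $\mathcal A$. Otherwise run Algorithm 1 on $\mathcal A$ with failure probability $\gamma/3$.

*Proof of Theorem 2.* Suppose lines 1 and 2 succeed. If $k\in\mathcal K^*$, then $p_k\ge p_\circ$ by Proposition 7(a), so $\hat p_k\ge(3p_k-p_\circ)/4\ge p_\circ/2$. If $k\in\mathcal A$, then $(5p_k+p_\circ)/4\ge p_\circ/2$, so $\Delta(k)\ge p_k\ge p_\circ/5=\mu_*/1000$. Thus $\mathcal K^*\subseteq\mathcal A\subseteq\mathcal K^\circ$.

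By Proposition 7(b) and (d), both $t$ and $S(\mathcal K)$ are $O(L)$. The first cost bound now follows from Theorem 8, Lemma 11, the analysis of Algorithm 1, and Lemma 6.

To compare it with $T^*$, note that $|\mathcal K^\circ|\le\min\{m,1000S(\mathcal K)/\mu_*\}=O(s)$. Assume $\mathcal K^\circ\neq\emptyset$. Place mass $\frac{1000}{\kappa\mu_*}\log(|\mathcal K^\circ|/\gamma)$ at each of the $O(r)$ values $\beta_i$ whose block meets $\mathcal K$. By Proposition 7(a), this measure is feasible for $W_\gamma(\mathcal K^\circ)$. Therefore $\Phi_\gamma(\mathcal K^\circ)=O(\frac r{\mu_*}\log\frac s\gamma+L^2\log\frac1\gamma)$. ∎

### 3.1 Solving $P_{\rm count}$

*Proof of the upper bound in Theorem 4.* We use a constant number of subroutine calls, each with failure probability a suitable constant fraction of $\gamma$.

Find a ladder for $[0,n]$, and compute $\varepsilon/40$-estimates of the $Q_i$. If $\beta_t>\beta_{\min}$, then (L2) gives $\mu_{\beta_{\min}}(0)\ge\mu_{\beta_t}(0)\ge3/8$. In that case $O(\varepsilon^{-2}\log\frac1\gamma)$ samples give an $\varepsilon/20$-estimate of

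$$Z(\beta_t)/Z(\beta_{\min})=\mu_{\beta_{\min}}(0)/\mu_{\beta_t}(0).$$

For $k\in I_i$, write $\pi(k)=\xi_kp_k$, where $\xi_k=e^{(\beta_{\min}-\beta_i)k}Z(\beta_i)/Z(\beta_{\min})$. We now have $\varepsilon/10$-estimates $\hat\xi_k$ of all the $\xi_k$.

Call Histogram on the whole range with $\eta=\varepsilon/10$ and $p_\circ=\kappa\delta$, and return

$$\hat\pi(k)=\hat\xi_k\hat p_k,\qquad u(k)=\tfrac\varepsilon2\,\hat\xi_k(\hat p_k+p_\circ).$$

If $c_k=0$, then $\hat\pi(k)=0$. Otherwise put $v=\varepsilon\xi_k(p_k+p_\circ)$. The accuracy guarantees give $|\hat\pi(k)-\pi(k)|\le0.25v$ and $0.4v\le u(k)\le0.6v$. Proposition 7(a) gives $v\le\varepsilon\pi(k)(1+\delta/\Delta(k))$. Since $t=O(L)$, the weak cost is $O(T^*)$, and Lemma 6 applies. ∎

*Proof of Corollary 5.* Solve $P_{\rm count}^{\delta,\eta}$ with $\delta=1/(n+1)$ and $\eta=\mu_*\sqrt\varepsilon/10$. With the other parameters fixed, this costs $o(\varepsilon^{-2})$.

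For every $\beta$ and $k$, the number $\hat\pi(k)e^{(\beta-\beta_{\min})k}Z(\beta_{\min})/Z(\beta)$ is within $\eta(\mu_\beta(k)+\delta)$ of $\mu_\beta(k)$. These errors sum to $2\eta$. So the distribution $\hat\mu_\beta(k)\propto\hat\pi(k)e^{(\beta-\beta_{\min})k}$ is within $4\eta$ of $\mu_\beta$ in $\ell_1$.

Let $\mathcal A=\{k\in\mathcal K:\max_\beta\hat\mu_\beta(k)\ge\mu_*-4\eta\}$. This set contains $\mathcal K^*$, and its elements have $\Delta(k)\ge(1-\sqrt\varepsilon)\mu_*$. Hence $\mathcal A=\mathcal K^*$ for all sufficiently small $\varepsilon$. Finish as in line 4 of Algorithm 2, and apply Lemma 6. ∎

## 4 Proof of Proposition 7: properties of ladders

**Part (a).** Let $k\in I_i$. It suffices to show that $Z_k(\alpha)\ge\kappa Z_k(\beta_i)$ for all $\alpha\in[\beta_{\min},\beta_{\max}]$. If $\alpha\ge\beta_i$, then (L1) gives

$$\frac{Z_k(\alpha)}{Z_k(\beta_i)}=e^{(\alpha-\beta_i)(x_{i-1}-k)}\,\frac{Z_{x_{i-1}}(\alpha)}{Z_{x_{i-1}}(\beta_i)}\ge\kappa.$$

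If $\alpha<\beta_i$, then $\beta_i\ne\beta_{\min}$, and the ratio is at least $3/8$ by (3) and (L2).

**Part (b).** By (a), the values $\Delta(k)$ in one block sum to at most $1/\kappa$. By (L3),

$$\sum_{k\in I_i}\Delta(k)\ge\mu_{\beta_i}[x_i,x_{i-1})\ge\frac5{16}\qquad\text{for }i<t.\tag{5}$$

**Part (c).** Fix $\beta$. For real $x$, define

$$\rho(x)=\min_{\alpha\in[\beta_{\min},\beta_{\max}]}\frac{Z_x(\alpha)}{Z_x(\beta)}.$$

Then $\rho\le1$ and $\mu_\beta(k)=\rho(k)\Delta(k)$. The function $\log\rho$ is a minimum of affine functions of $x$, so it is concave and $\rho$ is unimodal.

Let $\rho_i=\inf_{I_i}\rho$. Since $\sum_k\rho(k)\Delta(k)=1$, Eq. (5) gives $\sum_{i<t}\rho_i\le16/5$.

Let $I_j$ contain a maximizer of $\rho$ on $[a,b]$. Unimodality gives $M_i(\beta)\le\rho_{i-1}$ for $i\ge j+2$, and $M_i(\beta)\le\rho_{i+1}$ for $i\le j-2$. The subscripts on the right are distinct and smaller than $t$. At most three other blocks remain, and each has $M_i(\beta)\le1$. The total is at most $3+16/5<7$.

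**Part (d).** We refine the argument used in [6, Section 5] to count representatives. For $1\le i\le t-2$, let $d=\beta_i-\beta_{i+1}$ and $z_i=\log(Z(\beta_i)/Z(\beta_{i+1}))$. Then $\mu_{\beta_i}(k)=e^{dk-z_i}\mu_{\beta_{i+1}}(k)$. Sum this identity over $[0,x_i)$, over $[x_i,x_{i-1})$, and over $[x_{i+1},\infty)$. Using (L3) for $i$ and $i+1$, we obtain respectively

$$\tfrac58\ge\tfrac{15}{16}e^{-z_i},\qquad\tfrac5{16}\le\tfrac1{16}e^{dx_{i-1}-z_i},\qquad1\ge\tfrac38e^{dx_{i+1}-z_i}.$$

The first inequality says $z_i\ge\log\frac32$. Since $\sum_i z_i\le q$, it follows that $t=O(q)$. The other two give $dx_{i-1}\ge z_i+\log5$ and $dx_{i+1}\le z_i+1$. Therefore

$$\log\frac{x_{i-1}}{x_{i+1}}\ge1-\frac{x_{i+1}}{x_{i-1}}\ge\frac{\log5-1}{z_i+\log5}\ge\frac1{9z_i}.$$

For $1\le j\le t-2$, Cauchy–Schwarz and telescoping now yield

$$j^2\le\Big(\sum_{i\le j}z_i\Big)\Big(\sum_{i\le j}\frac1{z_i}\Big)\le18q\log\frac{x_0}{x_{j+1}}.\tag{6}$$

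We may assume $t\ge4$. In the continuous setting, take $j=t-2$. Then $x_{j+1}\ge1$, so $t=O(\sqrt{q\log n})$.

In the integer setting we have $t\le h$. If $t\le2\sqrt q$, then $t^2\le4\min\{q,h^2\}\le6q\log(1+h^2/q)$. Otherwise take $j=\lfloor t/2\rfloor-1$. The $x_i$ are distinct integers, so $x_{j+1}-a\ge t/2$, and

$$\frac{x_0}{x_{j+1}}\le\frac{x_0-a}{x_{j+1}-a}\le\frac{2h}t\le\frac h{\sqrt q}.$$

Eq. (6) again gives $t^2=O(q\log(1+h^2/q))$. ∎

## 5 Proof of Theorem 8: Procedure FindLadder

We use the noisy binary search of Karp and Kleinberg [11]. The following is the version quoted in [6, Theorem 25], with the order of the coins reversed.

**Theorem 12** ([11]). *Fix constants $0<\sigma<\sigma'<1$. Given $N\ge2$ coins with unknown biases $P_1\ge\dots\ge P_N$, one can use $O(\log N)$ expected tosses to find $v\in\{0,\dots,N\}$ such that, with probability at least $3/4$, both of the following hold: $v=0$ or $P_v\ge\sigma$; and $v=N$ or $P_{v+1}\le\sigma'$.*

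The search in [6] balances the mass on the two sides of a point $x$, which needs resolution $1/n$ in $\beta$. Condition (L1) is weaker, and resolution $1/x$ suffices. This is what removes the dependence on $n$.

**Lemma 13.** *For $x>0$, there is a procedure Descend$(x,\gamma)$ of cost $O(\log\frac q\gamma)$. With probability at least $1-\gamma$, its output $\beta\in[\beta_{\min},\beta_{\max}]$ satisfies:*

*(i) $Z_x(\alpha)\ge\kappa Z_x(\beta)$ for all $\alpha\in[\beta,\beta_{\max}]$;*

*(ii) $\beta=\beta_{\min}$ or $\mu_\beta[x,\infty)\le1/16$.*

*Proof.* For $j\ge1$, let $u_j=\max\{\beta_{\min},\beta_{\max}-(j-1)/x\}$. Put $P_j=\mu_{u_j}[x,\infty)$ if $u_j>\beta_{\min}$, and $P_j=0$ otherwise. Put $P_0=1$. This sequence is non-increasing, and a coin of bias $P_j$ can be tossed with at most one sample. If $u_j>\beta_{\min}$, then (3) gives

$$P_j\le Z_x(\beta_{\max})/Z_x(u_j)\le e^{q-(j-1)}.$$

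Hence $P_j<1/32$ for all $j\ge q+5$.

Since $q$ is unknown, we use the back-off scheme of [6, Section 4]. In round $\ell=1,2,\dots$, set $N_\ell=\lceil1/\gamma\rceil^{2^\ell}$ and do the following.

1. Apply Theorem 12 to the first $N_\ell$ coins, with $\sigma=4/128$ and $\sigma'=6/128$, to obtain $v$.
2. Estimate $P_v$ and $P_{v+1}$ to within $\pm1/128$, with total failure probability at most $1/N_\ell$.
3. If $\hat P_v\ge3/128$ and $\hat P_{v+1}\le7/128$, return $\beta=u_{v+1}$.

Round $\ell$ costs $O(\log N_\ell)$, and $\log N_\ell$ doubles each round. Once $N_\ell\ge q+5$, a successful search cannot return $v=N_\ell$. From then on, each round terminates with probability at least $(3/4)^2=9/16$. Since $2\cdot\frac7{16}<1$, the total cost is $O(\log\frac q\gamma)$.

With probability at least $1-\sum_\ell1/N_\ell\ge1-\gamma$, all estimates in step 2 are accurate. The final $v$ then has $P_v\ge1/64$ and $P_{v+1}\le1/16$. The latter gives (ii).

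If $v=0$, then $\beta=\beta_{\max}$ and (i) is trivial. Suppose $v\ge1$. For $\alpha\in[\beta,u_v]$, we have $(\alpha-\beta)x\le1$ and $Z(\alpha)\ge Z(\beta)$, so $Z_x(\alpha)\ge Z_x(\beta)/e$. For $\alpha\ge u_v$, Eq. (3) gives $Z_x(\alpha)\ge Z_x(u_v)/64\ge Z_x(\beta)/(64e)$. Finally, $64e<200$. ∎

> **Algorithm 3:** FindLadder$(a,b,\gamma)$. Set $x_0=b$. For $i=1,2,\dots$:
> 1. Set $\gamma_i=\gamma/(4i^2)$ and $\beta_i\leftarrow$ Descend$(x_{i-1},\gamma_i)$.
> 2. Let $y$ be the median of an odd number $\Theta(\log\frac1{\gamma_i})$ of samples from $\mu_{\beta_i}$.
> 3. If $\beta_i=\beta_{\min}$ or $y\le a$, set $t=i$ and $x_t=a$, and return. Otherwise set $x_i=y$.

*Proof of Theorem 8.* Call iteration $i$ *good* if Descend succeeds and both $\mu_{\beta_i}[0,y]$ and $\mu_{\beta_i}[y,\infty)$ are at least $3/8$. By Hoeffding's inequality, the condition on $y$ fails with probability at most $\gamma_i$. So all executed iterations are good with probability at least $1-2\sum_i\gamma_i\ge1-\gamma$. Assume this event.

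Conditions (L1)–(L3) follow directly from Lemma 13 and the condition on $y$. In a non-final iteration, (L3) forces $x_i<x_{i-1}$. Since $\mathcal H$ is finite, the procedure terminates. Moreover, either $\beta_{i+1}=\beta_{\min}$ or $\mu_{\beta_{i+1}}[x_i,\infty)\le1/16<\mu_{\beta_i}[x_i,\infty)$. In both cases $\beta_{i+1}\le\beta_i$. The output is therefore a ladder.

By Proposition 7(b) and (d), its length is at most a fixed number $t_0=O(\min\{q,1+S([a,b])\})$. Whatever the history, iteration $i\le t_0$ has expected cost $O(\log(q/\gamma_i))=O(\log\frac q\gamma)$. Summing over $i\le t_0$ bounds the weak cost. ∎

## 6 Proof of Theorem 9: Procedure EstimateRatios

We combine Bennett's acceptance ratio identity [1] with a standard estimator for prefix products, as used in [7].

Fix $i<t$, and write $x=x_i$ and $d=\beta_i-\beta_{i+1}$. Define

$$U_i=\min\{1,e^{-d(X-x)}\}\ \text{ for }X\sim\mu_{\beta_i},\qquad V_i=\min\{1,e^{d(X-x)}\}\ \text{ for }X\sim\mu_{\beta_{i+1}}.$$

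Then

$$Z_x(\beta_i)\,\mathbb E[U_i]=\sum_kc_k\min\{e^{\beta_i(k-x)},e^{\beta_{i+1}(k-x)}\}=Z_x(\beta_{i+1})\,\mathbb E[V_i].\tag{7}$$

Thus $Q_{i+1}/Q_i=e^{-dx}\,\mathbb E[U_i]/\mathbb E[V_i]$.

By (L2), $\mathbb E[U_i]\ge3/8$. By (7) and (L1) for $i+1$, we get $\mathbb E[V_i]\ge\kappa\,\mathbb E[U_i]>1/600$. Both variables lie in $[0,1]$, so each has variance at most $600$ times its squared mean.

Let $\bar U_i,\bar V_i$ be averages of $N=\lceil Ct/\varepsilon^2\rceil$ independent copies, for a large constant $C$. The products $\prod_{i\le j}\bar U_i/\mathbb E[U_i]$ form a martingale of mean one. Its final variance is at most $(1+600/N)^t-1\le\varepsilon^2/128$. By Doob's maximal inequality, with probability at least $7/8$ all these products lie within $\varepsilon/4$ of one. The same holds for the $\bar V_i$.

So, with probability at least $3/4$, substituting the averages for the expectations gives $\varepsilon$-estimates of all the $Q_i$ at once. Repeat $O(\log\frac1\gamma)$ times and take coordinatewise medians. These are all correct whenever a majority of the repetitions succeed. ∎

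## 7 Proof of Theorem 10: Procedure EstimateFrequencies

Let $\mathcal A_i=\mathcal A\cap I_i$. In this section, $i$ ranges over the blocks with $\mathcal A_i\ne\emptyset$.

> **Algorithm 4:** EstimateFrequencies$(\mathcal A,\varepsilon,\gamma)$.
> 1. For each $i$, sample from $\mu_{\beta_i}$ until the numbers $n_k$ of occurrences satisfy $\sum_{k\in\mathcal A_i}2^{-n_k}\le1/2$. Let $\tau_i$ be the number of samples drawn, and let $\tau=\sum_i\tau_i$.
> 2. For $k\in\mathcal A_i$, set $\gamma_k=\gamma\,2^{-n_k}\tau_i/\tau$ and $g_k=\lceil3\varepsilon^{-2}\log(2/\gamma_k)\rceil$.
> 3. For each $i$, draw fresh samples from $\mu_{\beta_i}$ until every $k\in\mathcal A_i$ has appeared $g_k$ times.
> 4. Return $\hat p_k=g_k/T_k$, where $T_k$ is the position of the $g_k$-th appearance of $k$ in the run for its block.

Sampling until a quota is met is the stopping rule of Dagum, Karp, Luby and Ross [4]. Dividing failure probability in proportion to cost is an idea familiar from best arm identification [3]. The next lemma is standard, and our proof uses Huber's gamma representation [10].

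**Lemma 14.** *Let $T$ be the time of the $g$-th success in independent trials with success probability $p$. Then $g/T$ is an $\varepsilon$-estimate of $p$ with probability at least $1-2e^{-g\varepsilon^2/3}$.*

*Proof.* Give the trials independent exponential durations of mean $p$. The total duration up to the $g$-th success has the Gamma$(g,1)$ distribution, and its conditional mean given $T$ is $pT$. By Jensen's inequality, $\mathbb E[e^{upT}]\le(1-u)^{-g}$ for all $u<1$.

Apply Markov's inequality with $u=1-e^{\mp\varepsilon}$. The events $pT\ge e^\varepsilon g$ and $pT\le e^{-\varepsilon}g$ then have probability at most $\exp(-g(e^{\pm\varepsilon}-1\mp\varepsilon))\le e^{-g\varepsilon^2/3}$. ∎

Line 1 guarantees that $\sum_k\gamma_k\le\gamma$. So, for every outcome of line 1, all estimates are correct with probability at least $1-\gamma$. It remains to bound the cost. We first move a near-optimal measure onto the ladder.

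**Lemma 15.** *There are positive integers $N_i$ such that $N:=\sum_iN_i=O(W_\gamma(\mathcal A))$ and*
$$\sum_i\sum_{k\in\mathcal A_i}e^{-N_ip_k}\le\gamma.\tag{8}$$

*Proof.* Take a feasible $\lambda$ with $|\lambda|\le2W_\gamma(\mathcal A)$, and set $N_i=\lceil\kappa^{-1}\int M_i\,d\lambda\rceil$. For $k\in\mathcal A_i$, Proposition 7(a) gives

$$N_ip_k\ge\Delta(k)\int M_i\,d\lambda\ge\int\mu_\beta(k)\,d\lambda.$$

This proves (8). Feasibility also gives $\int M_i\,d\lambda\ge\log\frac1\gamma\ge1$, so rounding loses at most a factor of two. By Proposition 7(c), $N\le14|\lambda|/\kappa$. ∎

The numbers $N_i$ are used only in the analysis. With $n_k$ denoting the final counts of line 1, define

$$Y_i=\max_{k\in\mathcal A_i}\frac{n_k}{p_k},\qquad d_i=\max_{k\in\mathcal A_i}\frac1{p_k}.$$

Eq. (8) implies

$$\sum_ie^{-N_i/d_i}\le1,\qquad d_i\le d_i\log\tfrac1\gamma\le N_i.\tag{9}$$

**Proposition 16.** *We have $\mathbb E[\tau_i]=O(N_i)$ and $\mathbb E[Y_i]=O(N_i)$.*

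*Proof.* Extend the run for block $i$ in line 1 to an infinite sequence. Fix an integer $j\ge1$, and let $n'_k$ count the occurrences of $k$ among its first $2jN_i$ samples. By (8), $\sum_{k\in\mathcal A_i}e^{-jN_ip_k}\le\gamma^j$.

We have $\mathbb E[2^{-n'_k}]=(1-p_k/2)^{2jN_i}\le e^{-jN_ip_k}$. Markov's inequality therefore gives $\mathbb P[\tau_i>2jN_i]\le2\gamma^j$.

Similarly $\mathbb E[2^{n'_k}]\le e^{2jN_ip_k}$. Since $5\log2>3$, it follows that $\mathbb P[n'_k>5jN_ip_k]\le e^{-jN_ip_k}$. If $\tau_i\le2jN_i$, then $n_k\le n'_k$ for all $k\in\mathcal A_i$. Hence $\mathbb P[Y_i>5jN_i]\le3\gamma^j$.

Summing the two tail bounds over $j$ proves the claims. ∎

**Proposition 17.** *We have $\sum_id_i\,\mathbb E[\log(\tau/\tau_i)]=O(N)$.*

*Proof.* Write

$$\log\frac\tau{\tau_i}=\log\frac\tau N+\log\frac{d_i}{\tau_i}+\log\frac N{d_i}.$$

The first term has expectation at most $O(1)$, by Jensen's inequality and Proposition 16.

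Line 1 cannot stop before the rarest element of $\mathcal A_i$ has appeared. So $\mathbb P[\tau_i\le d_ie^{-y}]\le e^{-y}$ for $y\ge0$, and the second term has expectation at most $1$. By (9), these two terms contribute at most $O(\sum_id_i)=O(N)$.

For the third term, use $\log u\le u$:

$$d_i\log\frac N{d_i}=N_i+d_i\log\frac{Ne^{-N_i/d_i}}{d_i}\le N_i+Ne^{-N_i/d_i}.$$

By (9), the right-hand sides sum to at most $2N$. ∎

*Proof of Theorem 10.* Line 1 costs $O(N)$ by Proposition 16. When all estimates are correct, line 3 draws at most

$$\max_{k\in\mathcal A_i}\frac{e^\varepsilon g_k}{p_k}=O(\varepsilon^{-2})\cdot\Big(d_i\log\frac1\gamma+Y_i+d_i\log\frac\tau{\tau_i}\Big)$$

samples for block $i$. By (9) and Propositions 16 and 17, the sum of these bounds has expectation $O(N/\varepsilon^2)$. Lemma 15 completes the proof. ∎

## 8 Lower bounds on sample complexity

Fix an instance $c$. Its neighbors are the vectors $c^f_k=c_ke^{f(k)}$ with $f:\mathcal H\to[0,3\varepsilon]\subseteq[0,1]$. Consider an algorithm of finite cost on all of them.

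Let $\mathbb P^f$ be the law of its execution on $c^f$. Let $\lambda^f(B)$ be its expected number of queries in a set $B$, so that $|\lambda^f|$ is its cost. We write $\mathrm{Var}_\beta$ for variance under the unperturbed distribution $\mu_\beta$.

The next lemma is the usual change-of-measure argument for adaptive sampling [12]. A similar bound of divergence by variance appears in [5].

**Lemma 18.** *If $\mathbb P^f[E]\ge1/2$, then $\mathbb P^{f'}[E]\ge\frac14\exp\big(-4\int\mathrm{Var}_\beta(f'-f)\,d\lambda^f\big)$.*

*Proof.* Fix $\beta$, and let $\varphi(\theta)=\log\mathbb E_{\mu^f_\beta}[e^{\theta(f'-f)}]$. For some $\theta\in[0,1]$,

$$\mathrm{KL}(\mu_\beta^f\,\|\,\mu_\beta^{f'})=\varphi(1)-\varphi'(0)=\tfrac12\varphi''(\theta).$$

Here $\varphi''(\theta)$ is the variance of $f'-f$ under $\mu_\beta^{(1-\theta)f+\theta f'}$. That distribution is pointwise at most $e\mu_\beta$, so the divergence is at most $2\mathrm{Var}_\beta(f'-f)$.

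Data processing and the chain rule now give

$$\tfrac12\log\frac1{\mathbb P^{f'}[E]}-\log2\le\mathrm{KL}(\mathbb P^f\,\|\,\mathbb P^{f'})\le2\int\mathrm{Var}_\beta(f'-f)\,d\lambda^f.\qquad∎$$

### 8.1 Bounds for a given instance

Suppose the algorithm computes an $(\varepsilon,\mathcal A)$-estimate on every neighbor of $c$, at cost at most $T$. The next two propositions together prove Theorem 1(b).

**Proposition 19.** *$W_\gamma(\mathcal A)\le144\varepsilon^2T$.*

*Proof.* Fix $k_0\in\mathcal A$, and put $\mathcal A'=\mathcal A\setminus\{k_0\}$. For $J\subseteq\mathcal A'$, consider the neighbor given by $f_J=3\varepsilon\mathbf 1_J$, and write $\mathbb P^J$ and $\lambda^J$ accordingly. Let $E_J$ be the event that the output is correct for this neighbor. A correct output determines each log-ratio to the coefficient at $k_0$ within $\pm\varepsilon$, so the events $E_J$ are disjoint.

Let $J\oplus k$ denote $J$ with the membership of $k$ flipped. Then $\mathrm{Var}_\beta(f_J-f_{J\oplus k})\le9\varepsilon^2\mu_\beta(k)$. Disjointness and Lemma 18 give

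$$\gamma\ge\sum_{k\in\mathcal A'}\mathbb P^J[E_{J\oplus k}]\ge\frac14\sum_{k\in\mathcal A'}\exp\Big(-36\varepsilon^2\int\mu_\beta(k)\,d\lambda^{J\oplus k}\Big).$$

Average over a uniformly random $J$, and let $\bar\lambda$ be the average of the measures $\lambda^J$. For each $k$, the set $J\oplus k$ is also uniform. So Jensen's inequality yields

$$\sum_{k\in\mathcal A'}\exp\Big(-36\varepsilon^2\int\mu_\beta(k)\,d\bar\lambda\Big)\le4\gamma.$$

Doubling the exponent makes the sum at most $16\gamma^2\le\gamma/2$. Thus the measure $72\varepsilon^2\bar\lambda$, of mass at most $72\varepsilon^2T$, is feasible for $W_{\gamma/2}(\mathcal A')$. Add the measures obtained from two different choices of $k_0$. ∎

**Proposition 20.** *$S(\mathcal A)^2\log\frac1\gamma=O(\varepsilon^2T)$.*

*Proof.* If $S(\mathcal A)\le2$, this follows from Proposition 19 and $W_\gamma\ge\log\frac1\gamma$. Otherwise let $a=\min\mathcal A$ and $b=\max\mathcal A$, and define

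$$F(x)=\sum_{a<j\le\min\{x,b\}}\Delta(j).$$

Then $F(a)=0$ and $F(b)\ge S(\mathcal A)/2$.

We claim that $\mathrm{Var}_\beta(F)\le6$ for every $\beta$. Let $x$ be a median of $\mu_\beta$. For $j>x$, Eq. (4) gives $\mu_\beta(j)\ge\Delta(j)\mu_\beta[j,\infty)$, and hence $\mu_\beta(j,\infty)\le e^{-\Delta(j)}\mu_\beta[j,\infty)$. Iterating, for $k>x$ we get

$$\mu_\beta[k,\infty)\le\tfrac12\exp\Big(-\sum_{x<j<k}\Delta(j)\Big)\le\tfrac12e^{1-|F(k)-F(x)|}.$$

The same argument bounds $\mu_\beta[0,k]$ by $\frac12e^{1-|F(k)-F(x)|}$ for $k<x$. So, for $X\sim\mu_\beta$ and $y\ge0$, we have $\mathbb P[|F(X)-F(x)|>y]\le e^{1-y}$. The variance is at most $\int_0^\infty2ye^{1-y}\,dy=2e<6$.

Apply Lemma 18 with $f=0$ and $f'=3\varepsilon F/F(b)$, where $E$ is the event that the output is correct for $c$. The two instances differ by $3\varepsilon$ in $\log(c_b/c_a)$, so $\mathbb P^{f'}[E]\le\gamma$. Therefore $4\gamma\ge\exp(-216\varepsilon^2T/F(b)^2)$, which gives the result. ∎

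### 8.2 Bounds for the first two terms of $T^*$

By Theorem 1(b), we only need instances on which $S$ and $W_\gamma$ are large. We interleave heavy and light indices, as in [6, Section 9.2]. Our gaps grow geometrically, and each may contain many light indices.

Fix integers $w,\ell\ge1$ and $D\ge2$, and an offset $y_0\in\{0,Dw\}$. Put $t=w\ell$ and $\alpha_1=0$. For $j=1,\dots,t$, define

$$g_j=D\,2^{\lceil j/w\rceil-1},\qquad y_j=y_{j-1}+g_j,\qquad\alpha_{j+1}=\alpha_j+1/g_j.$$

Then $y_j\le2wg_j$ and $y_t=y_0+Dw(2^\ell-1)$. Take $[\beta_{\min},\beta_{\max}]=[\alpha_1,\alpha_{t+1}]$.

Let $\psi$ be a continuous function with slope $-\alpha_j$ on the $j$-th gap $[y_{j-1},y_j]$. The *heavy* indices are the $y_j$, with $c_{y_j}=e^{\psi(y_j)}$.

Let $\omega=30\mu_*\le1$, and fix positive integers $r'\le t$ and $\nu\le\min\{1/\omega,D-1\}$. In each of the first $r'$ gaps, choose $\nu$ interior integers. These are the *light* indices, with $c_k=\omega e^{\psi(k)}$. All other coefficients are zero.

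**Proposition 21.** *Every neighbor of this instance has log-ratio at most $2w^2\ell+4$, and has $\Delta(k)\ge\mu_*$ at all heavy and light indices. If $\mathcal A_1=\{y_0,y_t\}$, and $\mathcal A_2$ consists of $y_0$ and the light indices, then*
$$S(\mathcal A_1)\ge\frac t{10},\qquad W_\gamma(\mathcal A_2)\ge\frac{r'}{2\omega}\log\frac{r'\nu}\gamma.$$

*Proof.* Since $\psi$ is affine on each gap, a light index $k$ in gap $j$ has $\mu_\beta(k)\le\omega(\mu_\beta(y_{j-1})+\mu_\beta(y_j))$. So, for every $\beta$,

$$\mu_\beta(\text{light})\le2\nu\omega\,\mu_\beta(\text{heavy}).\tag{10}$$

For $1\le j\le t+1$, let $G_j=\psi(y_{j-1})+\alpha_jy_{j-1}$. The function $\psi(x)+\alpha_jx$ has maximum $G_j$, and it is constant on gap $j$ if $j\le t$. Across any other gap $i$, moving away from the maximum, it drops by $|\alpha_i-\alpha_j|g_i\ge1$. The heavy indices thus contribute at most $2e^{G_j}/(1-e^{-1})$ to $Z(\alpha_j)$. With (10) and $\nu\omega\le1$, this gives

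$$e^{G_j}\le Z(\alpha_j)\le10e^{G_j}.$$

Hence heavy indices have $\Delta\ge1/10$, and light indices have $\Delta\ge\omega/10$. Also $G_{j+1}-G_j=y_j/g_j\le2w$, so the log-ratio is at most $2wt+\log10$. Passing to a neighbor adds at most $1$ to the log-ratio and divides each $\Delta(k)$ by at most $e$. This proves all claims except the last.

For the last, let $\lambda$ be feasible for $W_\gamma(\mathcal A_2)$. By (10), the average of $\int\mu_\beta(k)\,d\lambda$ over the $r'\nu$ light indices is at most $2\omega|\lambda|/r'$. Jensen's inequality gives $\gamma\ge r'\nu\exp(-2\omega|\lambda|/r')$. ∎

**Parameters in the integer setting.** Take $y_0=0$ and

$$w_0=\Big\lfloor\tfrac12\min\{\sqrt q,h-1\}\Big\rfloor,\qquad R=\frac{h-1}{w_0},\qquad\ell=\max\big\{1,\lfloor\min\{q/4,\log_4R\}\rfloor\big\},$$

$$w=\min\Big\{w_0,\big\lfloor\sqrt{q/(4\ell)}\big\rfloor\Big\},\qquad D=\Big\lfloor\frac{h-1}{w(2^\ell-1)}\Big\rfloor.$$

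Then $w\ge1$, $2w^2\ell+4\le q$ and $y_t\le h-1$. We have $2\le R\le h-1$, and either $\ell=1$ or $4^\ell\le R$. In both cases $D\ge2$ and $2^\ell-1\le\sqrt R$. It follows that $wD\ge\frac12\sqrt{h-1}$.

We check that $t=\Omega(L)$.

- If $\sqrt q\ge h-1$, then $w=w_0=\Omega(h)$, because $R\le3$ and so $\ell=1$.
- Otherwise $R\ge\max\{2,h/\sqrt q\}$, so $\ell=\Omega(\min\{q,\log(1+h^2/q)\})$. Also $w=\Omega(\sqrt{q/\ell})$. Thus $t=\Omega(\sqrt{q\ell})=\Omega(L)$.

Finally, take

$$r'=\min\{t,m-1\},\qquad\nu=\min\{\lfloor(m-1)/r'\rfloor,\ \lfloor1/\omega\rfloor,\ D-1\}.$$

Then $|\mathcal A_2|\le m$ and $r'=\Omega(r)$. If $r'=m-1$, then $r'\nu\ge s/2$. Otherwise $r'=t$, and $r'\nu=\Omega(\min\{m,L/\mu_*,\sqrt h\})=\Omega(\sqrt s)$, since $s\le h$. In both cases $\log(r'\nu/\gamma)=\Omega(\log(s/\gamma))$.

For $\mathcal K=\mathcal A_1$ or $\mathcal K=\mathcal A_2$, every neighbor has $\mathcal K^*=\mathcal K$. Theorem 1(b) and Proposition 21 therefore give the first and second terms of (2), respectively.

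**Parameters in the continuous setting.** Take

$$\ell=\lfloor\min\{q/4,\log_2n\}\rfloor,\quad w=\big\lfloor\sqrt{q/(4\ell)}\big\rfloor,\quad r'=t,\quad\nu=\lfloor1/\omega\rfloor,\quad D=\nu+1,\quad y_0=Dw.$$

Divide all indices by $Dw$ and multiply all values of $\beta$ by $Dw$. The probabilities are unchanged, and the support now lies in $[1,2^\ell]\subseteq[1,n]$. We have $t=\Omega(L)$ and $r'\nu=\Omega(s)$, so the same two terms follow.

### 8.3 Bounds for the term $L\log q$

In the continuous setting, and in the integer setting with $q\le4h^4$, we have $L=\Omega(q^{1/4})$. Then $L\log q=O(L^2)$ is covered by the first term. The following proposition handles the remaining case.

**Proposition 22.** *Let $h\ge3$, $q>4h^4$, $\mu_*\le1/30$ and $\mathcal K=\{0,h-1\}$. Then $P_{\rm coef}^{\mu_*,\mathcal K}$ requires cost $\Omega(h\log q)$, even on instances with $\mathcal K^*=\mathcal K$.*

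*Proof.* Let $M=\lfloor\sqrt q\rfloor\ge18$. Draw $\theta_1,\dots,\theta_{h-1}$ independently and uniformly from $\{1,\dots,M\}$, and put $\alpha_j=(j-1)(M+1)+\theta_j$. Set

$$c_k=\exp\Big(-\sum_{j\le k}\alpha_j\Big)\quad\text{for }0\le k\le h-1,\qquad[\beta_{\min},\beta_{\max}]=[0,(h-1)(M+1)],$$

and let all other coefficients be zero. The log-ratio is at most $(h-1)^2(M+1)\le q$. Since $\mu_\beta(j)/\mu_\beta(j-1)=e^{\beta-\alpha_j}$, both $\mu_{\beta_{\min}}(0)$ and $\mu_{\beta_{\max}}(h-1)$ are at least $1-1/e$. So $\mathcal K^*=\mathcal K$, and a correct output determines the integer $\sum_j\theta_j$.

Suppose an algorithm has cost at most $T$ on these instances. Truncate or pad it to exactly $\lfloor4T\rfloor$ queries, and fix its random bits optimally. It still finds $\sum_j\theta_j$ with probability at least $1/2$. Let $X=(X_1,X_2,\dots)$ be the oracle's answers, and let $\theta_{-j}$ list all parameters except $\theta_j$. The sum together with $\theta_{-j}$ determines $\theta_j$. So Fano's inequality gives, for each $j$,

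$$I(\theta_j;X\mid\theta_{-j})\ge\tfrac12\log M-\log2=\Omega(\log q).\tag{11}$$

Changing $\theta_j$ multiplies all the coefficients with $k\ge j$ by a common factor. Given $\theta_{-j}$ and the earlier answers, $X_u$ therefore depends on $\theta_j$ only through the bit $B_{u,j}=\mathbf 1[X_u\ge j]$. By the chain rule,

$$I(\theta_j;X\mid\theta_{-j})\le\sum_u\mathrm{Ent}(B_{u,j}\mid X_1,\dots,X_{u-1}),\tag{12}$$

where $\mathrm{Ent}$ is Shannon entropy.

The earlier answers determine the $u$-th query $\beta$. Choose $i\in\{1,\dots,h-1\}$ with $(i-1)(M+1)\le\beta\le i(M+1)$. For every value of $\theta$, the ratio $\mu_\beta(j)/\mu_\beta(j-1)$ is at most $1/e$ for $j>i$, and at least $e$ for $j<i$. So, for $j\ne i$, the bit $B_{u,j}$ differs from $\mathbf 1[j<i]$ with probability at most $2e^{-|j-i|}$. Its entropy is thus $O(e^{-|j-i|/2})$, and these entropies sum over $j$ to $O(1)$.

Summing (11) and (12) over $j$ gives $T=\Omega(h\log q)$. ∎

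*Proof of Theorem 3.* Choose the construction corresponding to the largest of the three terms of (2), recalling that $L\le h$. A solution for $\mathcal H$ is also a solution for each of its subsets, which gives the last assertion. ∎

*Proof of the lower bound in Theorem 4.* Set $\mu_*=\delta$ in the constructions above. Every $k\in\mathcal K$ has $\Delta(k)\ge\delta$, so a solution of $P_{\rm count}^{\delta,\varepsilon}$ satisfies $|\hat\pi(k)/\pi(k)-1|\le2\varepsilon$ on $\mathcal K$. The vector $\hat\pi(k)e^{-\beta_{\min}k}$, restricted to $\mathcal K$, is then a $(5\varepsilon,\mathcal K)$-estimate. Apply the preceding bounds with accuracy $5\varepsilon\le1/3$. ∎

## A Proof of Lemma 6 (from weak cost to cost)

Run independent copies $j=1,2,\dots$ of the algorithm, where copy $j$ has failure probability $\gamma^{j+1}$. At time $u=1,2,\dots$, each copy $j$ with $2^j\mid u$ may draw one sample. Return the first answer produced. By a union bound, it is wrong with probability at most $\sum_j\gamma^{j+1}\le\gamma$.

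Copy $j$ has weak cost $O(jT(\gamma))$. By Markov's inequality, there is a constant $C$ such that it halts within $CjT(\gamma)$ samples with probability at least $0.9$. These events are independent, and at most $u$ samples are drawn in total by time $u$. Considering the first copy that meets its budget, the cost is at most

$$\sum_{j\ge1}10^{1-j}\cdot O(2^jjT(\gamma))=O(T(\gamma)).\qquad∎$$

## B Proof of Lemma 11 (accuracy of histograms)

Let $\hat p\sim\frac1N\mathrm{Binom}(N,p)$. Put $g=N\eta^2p_\circ/4$ and $y=p/p_\circ$, and suppose $g\ge1$. For $Y=N(\hat p-p)$ and $|\theta|\le1$, we have $\mathbb E[e^{\theta Y}]\le\exp(Np(e^\theta-1-\theta))\le e^{Np\theta^2}$.

Apply Markov's inequality to $\cosh(\eta Y/2)-1$. Since $\cosh z-1\ge e^z/4$ for $z\ge2$,

$$\mathbb P\big[|\hat p-p|>\eta(p+p_\circ)\big]\le\frac{e^{gy}-1}{\cosh(2g(1+y))-1}\le4gy\,e^{-gy}e^{-2g}\le4\min\{1,y\}\,e^{-g}.$$

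The values $p_k$ in each block sum to at most one. Therefore

$$\sum_{k\in\mathcal K}\min\{1,p_k/p_\circ\}\le s_\circ:=\min\{t/p_\circ,|\mathcal K|\}.$$

It suffices to draw $N=\lceil4\eta^{-2}p_\circ^{-1}\log(4s_\circ/\gamma)\rceil$ samples for each of the at most $\min\{t,|\mathcal K|\}$ blocks that meet $\mathcal K$. ∎
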